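\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{times}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sumi}{\sum_{i=1}^N}

\begin{document}

\title{Stability of Regularized Least Squares Regression\\
by One Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of Rudin's theorem that regularized least
squares regression converges, in the norm of its reproducing kernel
Hilbert space, to the regression function. The output of the
algorithm, together with its residuals, is an orthogonal projection
of the target together with the noise. Its error is therefore at
most the error of any other point in the subspace onto which one
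projects. We write down one such point and compute its mean square
error. The proof needs no regularized population minimizer, operator
inverse, spectral theorem or compactness argument. It gives mean
square convergence when $\lambda\to0$ and $N\lambda^2\to\infty$,
which includes the original range $N\lambda^3\to\infty$. A second
choice of point proves Rudin's companion theorem for fixed $N$.
\end{abstract}

{\small\noindent\textbf{keywords} regularized least squares
regression, RKHS, consistency, orthogonal projection}

\section{Introduction}

Let $(\bx,y),(\bx_1,y_1),(\bx_2,y_2),\dots$ be independent draws
from a distribution $\mu$ on $\cX\times\R$. From the first $N$
positions $\bx_i$ and labels $y_i$, we want to recover the
regression function $\E(y|\bx)$. We look for it in a Reproducing
Kernel Hilbert Space (RKHS) $\cH$ with kernel $K$, by minimizing the
squared error on the data plus a penalty $\lambda\|f\|_\cH^2$. Rudin
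\cite{Rudin} studied the stability of this algorithm, that is,
whether its output tends to the target in $\cH$ as the penalty is
removed. Her main theorem treats $N\to\infty$. Her second theorem
treats fixed positions with vanishing noise.

For $N\to\infty$, we assume that $\E y^2<\infty$, that $K$ is
measurable, and that $K(\bx,\bx)\le\kappa$ almost surely. The
argument in \cite{Rudin} uses the same constant $\kappa$, and has
bounded labels. We also assume that some element of $\cH$ equals
$\E(y|\bx)$ almost surely, and we call it $f_\E$. If there are
several, $f_\E$ denotes the one of least norm. This convention costs
no generality. The proof in \cite{Rudin} treats an element of $\cH$
that vanishes almost surely as zero, and then there is only one
choice. When there are several choices, Theorem 1 shows that the
algorithm converges to none of the others.

The shortest earlier proof that we know keeps Rudin's splitting into
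variance and bias. One first constructs the minimizer
$\hat f_\lambda$ of $\E(f(\bx)-y)^2+\lambda\|f\|_\cH^2$. Following
Smale and Zhou \cite[Theorem 1]{SZ}, one compares the empirical and
population normal equations, bounds an inverse operator, and
estimates the deviation of a sample mean. The last step also needs a
bound on $y-\hat f_\lambda(\bx)$ that is uniform in $\lambda$. Park
and Muandet \cite[Proposition 3.2]{PM} carry this out with second
moments only. Finally, one proves the separate limit theorem
$\hat f_\lambda\to f_\E$, which is the classical convergence of
Tikhonov regularization \cite{EHN}. That takes the spectral theorem,
or weak compactness, or further bounds on inverse operators together
with a density argument. This route already reaches
$N\lambda^2\to\infty$, so that condition is not new.

We dispense with $\hat f_\lambda$, and hence with its construction,
its normal equation, its residual bound and its limit theorem. What
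remains is one projection, the variance of a sample mean, and a
two-line density argument. The same projection also settles the
fixed $N$ case.

The tools have a long history. It is standard that regularized least
squares is minimal norm interpolation with one extra coordinate per
data point, and that minimal norm interpolants are best
approximations \cite{GW}. The resulting inequality, Lemma 1.1 below,
is of the hypercircle type of Prager and Synge \cite{PS}. Its right
side is a multiple of the duality gap of ridge regression
\cite{SGV}; Aubin-Frankowski and de Castro \cite{AC} bound errors by
such gaps in general inverse problems. Approximation by a random
average is Maurey's method \cite{Pisier}, and replacing the target
by a nearby element in the range of an operator is the idea of
approximate source conditions \cite{Hofmann}. The closest
construction to ours is that of Dommel and Pichler
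\cite[Section 5]{DP}, who compare the output with a kernel expansion
whose coefficients are $(y_i-\hat f_\lambda(\bx_i))/\lambda$. Our
contribution is to use the projection with the explicit coefficients
(\ref{choice}), for which no equation has to be solved.

\noindent\hrulefill\\
\noindent\textbf{Main Algorithm.} Given data
$Z=(\bx_i,y_i)_{i=1,\dots,N}$ and $\lambda>0$, output the minimizer
$f_{Z,\lambda}$ over $\cH$ of
\[
L_{Z,\lambda}(f)=\frac1N\sumi\big(f(\bx_i)-y_i\big)^2
+\lambda\|f\|_\cH^2 .
\]
\noindent\hrulefill

\begin{theorem}
Under the assumptions above, let $Z_N$ consist of the first $N$
draws. If $\lambda_N\to0$ and $N\lambda_N^2\to\infty$, then
\[
\E\,\|f_{Z_N,\lambda_N}-f_\E\|_\cH^2\longrightarrow0 .
\]
In particular, $\|f_{Z_N,\lambda_N}-f_\E\|_\cH\to0$ in probability
whenever $\lambda_N\to0$ and $N\lambda_N^3\to\infty$.
\end{theorem}
\noindent\hrulefill

\begin{theorem}
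Fix positions $\bx_1,\dots,\bx_N$ and a function $\tilde f\in\cH$.
Let $Z_t$ have the labels $y_i=\tilde f(\bx_i)+b_i/t$, where
$\|\bb\|_{\ell_2}\le\sqrt N\,b_{max}$ almost surely. Let
$\overline f$ be the element of $\cH$ of least norm that agrees with
$\tilde f$ at these positions. If $\lambda_t\to0$ and
$t\sqrt{\lambda_t}\to\infty$ as $t\to\infty$, then
\[
\|f_{Z_t,\lambda_t}-\overline f\|_\cH\longrightarrow0
\quad\text{almost surely.}
\]
\end{theorem}
\noindent\hrulefill

\medskip
Section 2 fixes notation. The two theorems are proved in Sections 3
and 4.

\section{Reproducing Kernel Hilbert Spaces}

The space $\cH$ is a real Hilbert space of functions on $\cX$. The
functions $K_\bx=K(\bx,\cdot)$ span a dense subspace of it, and
\[
(h,K_\bx)_\cH=h(\bx)\quad\text{for all }h\in\cH .
\]
Thus $\|K_\bx\|_\cH^2=K(\bx,\bx)$. In the setting of Theorem 1,
every $h\in\cH$ is measurable and satisfies
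$\E h(\bx)^2\le\kappa\|h\|_\cH^2$. We use two textbook facts.

\begin{itemize}
\item \textit{Projection.} If $V$ is a closed subspace of a Hilbert
space, the point of $V$ nearest to $w$ is also the unique shortest
vector in $w+V^\perp$. Both are the orthogonal projection of $w$
onto $V$.

\item \textit{Variance of a mean.} Let $(c_i,\bx_i)$ be iid with
$\E c_i^2<\infty$, and put $\xi_i=c_iK_{\bx_i}$. The mean of $\xi_i$
is the element $m\in\cH$ with $(m,h)_\cH=\E[c_ih(\bx_i)]$ for all
$h\in\cH$; it exists by the Riesz theorem. For every $u\in\cH$,
\begin{equation}\label{var}
\E\Big\|u-\frac1N\sumi\xi_i\Big\|_\cH^2
=\|u-m\|_\cH^2+\frac{\E\|\xi_1\|_\cH^2-\|m\|_\cH^2}{N}
\le\|u-m\|_\cH^2+\frac{\kappa\,\E c_1^2}{N}.
\end{equation}
To see this, expand the square and use
$\E(\xi_i,\xi_j)_\cH=\|m\|_\cH^2$ for $i\ne j$.
\end{itemize}

\section{Proof of Theorem 1}

We begin with a deterministic inequality, valid for every data set
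and every $\lambda>0$.

\medskip
\noindent\textbf{Lemma 1.1.} \textit{The minimizer $f_{Z,\lambda}$
exists and is unique. For all $u\in\cH$ and $\bc\in\R^N$,}
\begin{equation}\label{proj}
\|u-f_{Z,\lambda}\|_\cH^2\;\le\;
\Big\|u-\frac1N\sumi c_iK_{\bx_i}\Big\|_\cH^2
+\frac1{N\lambda}\sumi\big(y_i-u(\bx_i)-\lambda c_i\big)^2 .
\end{equation}

\begin{proof}
Give $\cH\times\R^N$ the Hilbert norm
$\|(h,\mathbf r)\|^2=\|h\|_\cH^2+\frac1{N\lambda}\sum_i r_i^2$.
Write $Pf=(f(\bx_i))_{i\le N}$ and attach to each $f$ its residuals:
$f^+=(f,\by-Pf)$. Then $L_{Z,\lambda}(f)=\lambda\|f^+\|^2$. Let $V$
be the $N$-dimensional subspace of all vectors
\[
v_\bc=\Big(\frac1N\sumi c_iK_{\bx_i},\;\lambda\bc\Big).
\]
Since $\langle(h,\mathbf r),v_\bc\rangle
=\frac1N\sum_i c_i\,(h(\bx_i)+r_i)$, we have
$V^\perp=\{(h,-Ph):h\in\cH\}$. So the vectors $f^+$ make up exactly
the set $u^++V^\perp$. Its unique shortest vector,
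$f_{Z,\lambda}^+$, is the point of $V$ nearest to $u^+$. Hence
\[
\|u-f_{Z,\lambda}\|_\cH^2\le\|u^+-f_{Z,\lambda}^+\|^2
\le\|u^+-v_\bc\|^2,
\]
which is (\ref{proj}).\qed
\end{proof}

Fix any $g\in\cH$, and write $Tg=\E[g(\bx)K_\bx]$ and
$\sigma^2=\E(y-f_\E(\bx))^2$. Apply the lemma with $u=f_\E$ and
\begin{equation}\label{choice}
c_i=g(\bx_i)+\frac{y_i-f_\E(\bx_i)}{\lambda}.
\end{equation}
The noise cancels in the last term of (\ref{proj}), which becomes
$\frac\lambda N\sum_i g(\bx_i)^2$. Because $y-f_\E(\bx)$ has mean
zero given $\bx$, the vectors $c_iK_{\bx_i}$ have mean $Tg$, and
$\E c_i^2=\E g(\bx)^2+\sigma^2/\lambda^2$. Taking
expectations\footnote{The error is a measurable function of the
data. Indeed, $f_{Z,\lambda}^+\in V$ says that
$f_{Z,\lambda}=\frac1N\sum_i a_iK_{\bx_i}$ with
$(G/N+\lambda I)\mathbf a=\by$, where $G_{ij}=K(\bx_i,\bx_j)$.}
in (\ref{proj}) and using (\ref{var}), we obtain
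\begin{equation}\label{bound}
\E\,\|f_{Z_N,\lambda}-f_\E\|_\cH^2\;\le\;\|f_\E-Tg\|_\cH^2
+\Big(\lambda+\frac\kappa N\Big)\E g(\bx)^2
+\frac{\kappa\sigma^2}{N\lambda^2}.
\end{equation}
For $\lambda=\lambda_N$, the last two terms tend to $0$. As $g$ was
arbitrary,
\[
\limsup_{N\to\infty}\E\,\|f_{Z_N,\lambda_N}-f_\E\|_\cH^2
\le\inf_{g\in\cH}\|f_\E-Tg\|_\cH^2 .
\]

This infimum is zero. If $h$ is orthogonal to the subspace $T\cH$,
then $\E h(\bx)^2=(Th,h)_\cH=0$, so $f_\E+sh$ equals $\E(y|\bx)$
almost surely for every $s\in\R$. Since $f_\E$ has least norm,
$f_\E\perp h$. Thus $f_\E\in(T\cH)^{\perp\perp}=\overline{T\cH}$.

Finally, $\lambda_N\to0$ and $N\lambda_N^3\to\infty$ imply
$N\lambda_N^2\to\infty$, and mean square convergence implies
convergence in probability.\qed

\section{Proof of Theorem 2}

Let $W$ be the span of $K_{\bx_1},\dots,K_{\bx_N}$. The functions
that agree with $\tilde f$ at the positions form the set
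$\tilde f+W^\perp$, whose shortest vector lies in $W$. So
$\overline f=\frac1N\sum_i c_iK_{\bx_i}$ for some $\bc$ that does
not depend on $t$. With this $\bc$ and $u=\overline f$, the first
term on the right of (\ref{proj}) is zero. Hence, almost surely,
\[
\|f_{Z_t,\lambda_t}-\overline f\|_\cH
\le\frac{\|\bb/t-\lambda_t\bc\|_{\ell_2}}{\sqrt{N\lambda_t}}
\le\frac{b_{max}}{t\sqrt{\lambda_t}}
+\sqrt{\frac{\lambda_t}{N}}\;\|\bc\|_{\ell_2},
\]
and both terms tend to $0$.\qed

\section{Conclusion}

Both stability theorems follow from the fact that an orthogonal
projection is a nearest point. They differ only in the coefficients
put into (\ref{proj}): those of (\ref{choice}) when $N\to\infty$,
and those of the interpolant when $N$ is fixed.

The short argument loses nothing in the range of $\lambda_N$ for the
class of kernels considered here. Take $\bx$ uniform on $[0,1]$,
independent fair labels $y=\pm1$, and the kernel that is $1$ on the
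diagonal and $0$ elsewhere (its RKHS is not separable). Then
$f_\E=0$, and almost surely the $K_{\bx_i}$ are orthonormal, so that
\[
f_{Z_N,\lambda}=\sumi\frac{y_i}{1+N\lambda}K_{\bx_i},\qquad
\|f_{Z_N,\lambda}-f_\E\|_\cH^2=\frac{N}{(1+N\lambda)^2}.
\]
Along $\lambda=\lambda_N$, this tends to $0$ exactly when
$N\lambda_N^2\to\infty$.

\end{document}
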